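# A LOGARITHMIC CEILING FOR EXTENDED BIC IN CASE-CONTROL STUDIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The extended Bayes information criterion (EBIC) is applied with a bound $K$ on the model size, and $K$ is judged adequate when the selected model does not use it up. We ask how many features EBIC selects in a case-control study when many are causal. For features that are independent within each group, we find a condition for selection consistency that needs no eigenvalue assumption and no bound on the model size, and that is sharp in ultra-high dimension. When $m$ causal features share one effect, EBIC selects $\min(m,k_n)+O_p(1)$ features. The ceiling $k_n$ is explicit and is at most $(\log n)/C$, where $C$ is the Chernoff information of one feature. It falls as $m$ grows. We also show that no rule valid for all logistic models can detect that $m$ exceeds $\lceil(\log n)/C\rceil$.

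**Key words and phrases:** Best subset, case-control study, Chernoff information, complete separation, extended Bayes information criterion, logistic regression.

## 1. Introduction

Studies that compare patients with healthy subjects on thousands of markers often end with a very short list. It is tempting to conclude that few markers matter. That conclusion is justified only if the method would have returned a long list, had there been one to find. In this article we examine this premise for the extended Bayes information criterion (EBIC) of Chen and Chen (2008).

Chen and Chen (2012) proved that EBIC is selection consistent in generalized linear models, among models with at most $K$ features. Their Theorem 3 gives conditions under which a bound $K$ that is too small is used up, and they propose raising $K$ until this no longer happens. Their simulations use a case-control design with independent markers. In that design each causal feature moves the two groups further apart. Fewer subjects then have a status that is in doubt, and only those subjects inform a logistic regression. It is therefore natural to ask how many features EBIC is able to select there, whatever the value of $K$.

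The later theory known to us does not answer this question. Luo and Chen (2013) and Barber and Drton (2015) let the number $m$ of causal features diverge, under eigenvalue conditions and a bound on the model size. Lee, Chae and Martin (2025) proved consistency of a Bayesian procedure when $m^3\log P=o(n)$, where $P$ is the number of features. These are sufficient conditions, for designs more general than ours. Fan and Zhou (2016) studied the best subset of size $k$ when no feature is causal and $k\log P$ is a small power of $n$. Candès and Sur (2020) located the onset of separation for one given model. The closest antecedent is Efron (1975), who showed in fixed dimension that logistic regression loses efficiency relative to discriminant analysis as the groups move apart.

We first obtain the threshold for consistency of EBIC in this design, for any number of causal features with bounded effects (Theorem 1). For equal effects, we then find the deviance of the best subset of each size (Theorem 2) and the size of the selected model up to a bounded error (Theorem 3). When $P$ is a power of $n$, that size follows $m$ until it reaches
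$$C^{-1}\{\log n-\tfrac32\log\log n\}+O(1).$$
By the time $m$ is a power of $n$, it has dropped to
$$C^{-1}\{\log n-\tfrac52\log\log n\}+O(1).$$
A larger bound $K$ is thus accepted however many causal features there are. No other rule for choosing $K$ can repair this without assumptions beyond the logistic model (Theorem 4).

Several ideas in the proofs are borrowed. The lower bound on the deviance combines the coding bounds of Shtarkov (1987) and Barron and Cover (1991) with the use of Hölder's inequality in Arimoto (1973). The upper bound is a second moment argument like that for the domination number of a random graph (Wieland and Godbole (2001)).

Section 2 describes the model and treats consistency. Section 3 concerns the size of the selected model, and Section 4 works out an example. All proofs are in the Appendix.

## 2. The Case-Control Model and the Consistency of EBIC

There are $n/2$ controls ($y_i=0$) and $n/2$ cases ($y_i=1$). The features $x_{ij}$, $i\le n$, $j\le P$, are independent, and $x_{ij}$ has distribution $F_{y_ij}$, where
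$$\frac{dF_{1j}}{dF_{0j}}(x)=e^{z_j(x)},\qquad z_j(x)=\beta_jx-\log\int e^{\beta_jx}dF_{0j}.$$
This is model (4.1) of Chen and Chen (2012) with independent features in the controls. Let $s_0=\{j:\beta_j\ne0\}$, let $\nu(s)$ be the size of a set $s$, and let $m=\nu(s_0)\ge1$. Features outside $s_0$ are called null. All these objects may depend on $n$.

Write $E_y$ for expectation over one subject of group $y$, and $E=(E_0+E_1)/2$. In this pooled population, the log odds of being a case given the features in $s$ is $\eta_s=\sum_{j\in s}z_j(x_j)$. Hence every submodel is a correct logistic model. Put $p_s=1/(1+e^{-\eta_s})$.

Let $\ell(y,f)=\log(1+e^f)-yf$. Half the deviance of model $s$ is
$$D(s)=\inf_{b_0,\boldsymbol b}\sum_{i=1}^n\ell\{y_i,b_0+\boldsymbol x_i(s)^\tau\boldsymbol b\},$$
and the criterion is
$$\mathrm{EBIC}(s)=2D(s)+2\lambda\nu(s),\qquad \lambda=\tfrac12\log n+\gamma\log P .$$
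Statements about $\hat s$ apply to every minimizer of EBIC over all subsets. We write "whp" for "with probability tending to one".

The Chernoff (1952) information of $s$, and an associated effective sample size, are
$$C(s)=-\min_{0\le\alpha\le1}\log E_0e^{\alpha\eta_s},\qquad N(s)=\frac{ne^{-C(s)}}{\sqrt{1+C(s)}}.$$
We also use the entropies of Arimoto (1971). For $0<\theta\le1$ let
$$h_\theta(p)=\min_{0\le q\le1}\frac{1-pq^\theta-(1-p)(1-q)^\theta}{\theta}=\frac{1-\|(p,1-p)\|_{1/(1-\theta)}}{\theta}.\tag{2.1}$$
For $\theta<1$ the minimum is at $\operatorname{logit}q=(\operatorname{logit}p)/(1-\theta)$. As $\theta\downarrow0$, $h_\theta$ increases to the Shannon entropy $h_0$. Put $H_\theta(s)=Eh_\theta(p_s)$. Then $H_0(s)$ is the conditional entropy of the status, and $H_1(s)$ is the Bayes error rate. Finally, let
$$\Delta_j=nH_0(s_0\setminus\{j\})-nH_0(s_0),\qquad \Delta=\min_{j\in s_0}\Delta_j .$$

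The conditions are as follows.

**R1.** $P\ge n$, and $\gamma>0$ is fixed. For a constant $M$, each $F_{0j}$ has mean 0, variance 1 and support in $[-M,M]$, and $|\beta_j|\le M$.

**R2.** $\liminf\lambda/\log P>1$.

**Remark.** Standardizing a feature does not change EBIC, so R1 covers SNPs whose allele frequencies stay away from 0 and 1. Condition R2 is the familiar requirement $\gamma>1-\log n/(2\log P)$, with a fixed margin. Independence within groups is used throughout, and we do not treat correlated markers.

**Theorem 1.** *Assume R1.*

*(a) If R2 holds, $\liminf\Delta/\lambda>1$ and $\Delta/\log n\to\infty$, then $\hat s=s_0$ whp.*

*(b) If $\limsup\Delta/\lambda<1$ and $\log P/\log n\to\infty$, then whp some proper subset of $s_0$ has smaller EBIC than $s_0$.*

*Moreover, with constants depending only on $M$,*
$$\Delta_j\asymp\beta_j^2N(s_0).\tag{2.2}$$

**Remark.** When $\log P/\log n\to\infty$ and $\gamma>1$, the threshold is exactly $\Delta\sim\gamma\log P$. No separate upper bound on $m$ or $P$ is imposed, and Section 4 shows that $m$ can be of order $n/\log P$. By (2.2), the usual requirement that $n\min_j\beta_j^2$ dominate $\log P$ holds with $N(s_0)$ in place of $n$.

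## 3. The Size of the Selected Model

For any $s\subset s_0$, the expectation of $D(s)$ is at most $nH_0(s)$, which is $O(N(s))$ by Lemma 1 in the Appendix. Comparing $\hat s$ with $s$ gives
$$\nu(\hat s)\le\nu(s)+O_p(N(s)/\lambda).$$
So any set with $C(s)\ge\log(n/\lambda)$ limits the size of the selected model. To find the size precisely, we take the causal features to be alike.

**R3.** The causal features share one control distribution and one coefficient $\beta\ne0$, neither depending on $n$. Also $\log P\le n^\kappa$ for some $\kappa<1$.

Let $C$ be the Chernoff information of one causal feature. Write $N_k$ and $H_\theta(k)$ for the values of $N(s)$ and $H_\theta(s)$ at a set of $k$ causal features. For $k\le\bar k=\min\{m,\lceil2(\log n)/C\rceil\}$, put
$$B_k=\log\binom mk,\qquad D_k=\min\{D(s):s\subset s_0,\ \nu(s)=k\},$$
$$L_k=\max\Big[0,\ \sup_{0<\theta\le1}\{nH_\theta(k)-B_k/\theta\}\Big].$$

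**Theorem 2.** *Assume R1 and R3. For each $\epsilon>0$ there is a constant $A$ with the following properties.*

*(a) Whp, for all $s\subset s_0$ with $k=\nu(s)\le\bar k$ and all sets $u$ of null features,*
$$D(s\cup u)\ge L_k-\epsilon N_k-A\log n-\nu(u)(\log P+A).$$

*(b) For any sequence $k\le\bar k$, whp $D_k\le L_k+\epsilon N_k+A\log n$.*

*(c) If in addition $m\ge2k$ and $nH_1(k)\le(1-\epsilon)B_k$, then whp $D_k=0$.*

The gap between $nH_0(k)$ and $L_k$ is the benefit of choosing the luckiest of many equally good models. This benefit is what lowers the ceiling as $m$ grows. Define
$$\Gamma_n=\log P+(\log n)\log^+\frac m{\log n},\qquad k_n=\frac{\log n-\frac12\log\log n-\log\Gamma_n}{C}.$$

**Theorem 3.** *Assume R1 and R3.*

*(a) If R2 holds and $k_n-m\to\infty$, then $\hat s=s_0$ whp.*

*(b) If $k_n-m$ is bounded above, there is a constant $A$ such that whp*
$$k_n-A\le\nu(\hat s\cap s_0)\le\nu(\hat s)\le k_n+A .$$

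*(c) Suppose $\Gamma_n/\log P\to\infty$ and the ratios $nH_1(k)/B_k$, $1\le k\le\bar k$, stay away from 1. Let $k^\circ$ be the first $k$ at which the ratio is below 1. Then whp $\hat s$ consists of exactly $k^\circ$ causal features, and it separates the cases from the controls completely.*

*In particular, $\nu(\hat s)=\min(m,k_n)+O_p(1)$ under R1–R3.*

**Remark.** (a) In case (b), a bound $K>k_n+A$ is whp not used up, even if every feature is causal. The false discovery rate tends to zero, and so does the positive selection rate when $m/\log n\to\infty$. (b) This does not contradict Theorem 3 of Chen and Chen (2012). Its eigenvalue condition fails here, because the information per subject is of order $N(s)/n\to0$. (c) In case (c), the maximum likelihood estimate of the selected model does not exist.

One might hope that a better diagnostic would reveal the missing features. The next result limits that hope.

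**Theorem 4.** *Assume R1 and R3, and let $k=\lceil(\log n)/C\rceil<m$. For each $s\subset s_0$ of size $k$ there is a case-control logistic model with causal set $s$ and the same pooled feature distribution, whose data distribution is within total variation $O\{(\log n)^{-1/4}\}$ of the true one. A procedure with false discovery rate at most $q$ in all these models selects a nonempty set, under the true model, with probability at most $\{q+o(1)\}m/(m-k)$.*

**Remark.** Thus no test of $\nu(s_0)\le k$ that is valid for all logistic models has asymptotic power above its level. Knowing the pooled feature distribution does not help. Two-sample comparisons of single features do recover $s_0$ under R3, but they identify causal features only because of independence within groups. The alternative models of Theorem 4 lack that property.

## 4. An Example

Stronger effects can harm selection even when the groups overlap substantially. Let $\beta_j^2=v/m$ for $j\in s_0$, with $v$ fixed and $m\to\infty$. Suppose $\gamma>1$, $\log P/\log n\to\infty$ and $m\lambda/n\to\mu>0$.

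By the central limit theorem, $\eta_{s_0\setminus\{j\}}$ tends in law to a normal variable with variance $v$ and mean $\pm v/2$, according to the group. The pooled limit has density $e^{-v/8}\cosh(\eta/2)$ relative to the centered normal law of variance $v$. Formula (A.1) of the Appendix then gives $\Delta/\lambda\to\Psi(v)/\mu$, where
$$\Psi(v)=\frac v8\,e^{-v/8}\,E\operatorname{sech}(\sqrt v\,Z/2)$$
and $Z$ is standard normal. By Theorem 1, EBIC is consistent if $\mu<\Psi(v)$ and inconsistent if $\mu>\Psi(v)$.

The function $\Psi$ tends to zero at both ends of its range. Numerically, $\Psi(6)\approx0.24$ and $\Psi(24)\approx0.065$. So with $\mu=0.1$ and $v=6$, EBIC recovers $s_0$ whp. After every log odds ratio is doubled, it fails whp.

## A. Appendix

Positive constants $c$ and $A$ may change from line to line. They depend only on the fixed quantities in the hypotheses, and a subscript marks dependence on $\epsilon$. Put $V(s)=\sum_{j\in s}\beta_j^2$ and $W(s)=nE\{p_s(1-p_s)\}$. When $s$ is understood, we write $N$ and $W$, and use $\eta_i$, $p_i$ and $r_i=|y_i-p_i|$ for subject $i$. Note that $E\ell(Y,\eta_s)=H_0(s)$ and $nE(Y-p_s)^2=W$.

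### A.1. Lemma 1 and its proof

**Lemma 1.** *Under R1, the following hold uniformly over disjoint $s,T\subset s_0$.*

*(i) $C(s\cup T)-C(s)\asymp V(T)$.*

*(ii) In the pooled population, $n\Pr(j\le|\eta_s|<j+1)\le ANe^{(1-c)j}$ for $j\ge0$. Also $W\asymp N$, and $nH_\theta(s)\asymp N$ uniformly in $\theta$. For each $\epsilon>0$ there is $\theta_\epsilon>0$ with $nH_{\theta_\epsilon}(s)\ge nH_0(s)-\epsilon N$.*

*(iii) If $0\le\psi\le\ell$, then for $t>0$,*
$$\Pr\Big\{\Big|\sum_i\psi(y_i,\eta_i)-nE\psi\Big|>\epsilon N+t\Big\}\le2e^{-c_\epsilon t}.$$

*(iv) Let $V(T)$ be bounded. Put $\rho=e^{(1-2y)\eta_T}$ and $g_y(r)=-E_y\log\{1+r(\rho-1)\}$. Then $E_y\eta_T^2e^{3|\eta_T|}\le AV(T)$, $g_y(0)=g_y'(0)=0$, $g_y''\asymp V(T)$ on $[0,1]$, and*
$$nH_0(s)-nH_0(s\cup T)=nEg_Y(|Y-p_s|)\asymp V(T)N .$$

**Proof.** (i) The function $\phi_j(\alpha)=\log E_0e^{\alpha z_j}$ vanishes at 0 and 1. By R1, $\phi_j''\asymp\beta_j^2$ on $[0,1]$, so $-\phi_j(\alpha)\asymp\beta_j^2\alpha(1-\alpha)$. Hence $C(s)\asymp V(s)$, and the minimizer $\alpha_s$ lies in $[c,1-c]$. We take $\alpha_\emptyset=1/2$. Evaluating at $\alpha_s$ gives $C(s\cup T)\ge C(s)+cV(T)$. The other bound follows from $C(s\cup T)\le C(s)+C(T)$.

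(ii) We tilt as in Bahadur and Ranga Rao (1960). Let $Q$ have density $e^{\alpha_s\eta_s+C(s)}$ relative to the control distribution. Under $Q$, $\eta_s$ is a sum of independent bounded terms, with mean zero and variance $\sigma^2\asymp C(s)$. By the Berry–Esseen theorem, its distribution function is within $A/\sigma$ of the normal one. So every unit interval has $Q$-probability at most $A/(1+\sigma)$. For a large constant $R_0$ we also get $Q(|\eta_s|\le R_0)\ge c/(1+\sigma)$, using Chebyshev's inequality instead when $\sigma<R_0/2$.

The pooled distribution has density
$$\tfrac12e^{-C(s)}\{e^{-\alpha_s\eta_s}+e^{(1-\alpha_s)\eta_s}\}$$
relative to $Q$. This gives the first claim, and also $n\Pr(|\eta_s|\le R_0)\ge cN$. The orders of $W$ and $nH_\theta$ follow from
$$e^{-|\eta|}/4\le p(1-p)\le h_1(p)\le h_0(p)\le A(1+|\eta|)e^{-|\eta|}.$$
The region $|\eta_s|>R$ contributes at most $Ae^{-cR}N$ to $nH_0(s)$, and $h_\theta\to h_0$ uniformly by Dini's theorem. This gives the last claim.

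(iii) For small $\delta>0$,
$$E(\ell^2e^{\delta\ell}\mid\eta_s)\le A(1+|\eta_s|)^2e^{-(1-\delta)|\eta_s|}.$$
By (ii), $nE\ell^2e^{\delta\ell}\le AN$. So the centered sum has log moment generating function at most $Ab^2N$ for $|b|\le\delta$. Apply Markov's inequality with $|b|=\min(\delta,\epsilon/A)$.

(iv) In either group, $|z_j|\le A|\beta_j|$, and $z_j$ has mean $O(\beta_j^2)$ and variance of order $\beta_j^2$. Thus $\eta_T$ is sub-Gaussian with mean and variance proxy $O(V(T))$, and $E_y\eta_T^2\ge cV(T)$. The moment bound follows. Since $E_y\rho=1$, we have $g_y'(0)=0$. Further,
$$E_y\eta_T^2e^{-2|\eta_T|}\le g_y''(r)=E_y\frac{(\rho-1)^2}{\{1+r(\rho-1)\}^2}\le E_y\eta_T^2e^{2|\eta_T|}.$$
By the Cauchy–Schwarz inequality, the product of the outer terms is at least $(E_y\eta_T^2)^2$. Hence both are of order $V(T)$. Finally, adding $\eta_T$ to a predictor with absolute residual $r$ changes $\ell$ by $\log\{1+r(\rho-1)\}$, which gives the identity. $\square$

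Parts (i) and (iv) give (2.2). If $T=\{j\}$ and $\beta_j\to0$, the last display gives $g_y''\sim\beta_j^2$ uniformly, so
$$\Delta_j\sim\tfrac12\beta_j^2\,W(s_0\setminus\{j\}).\tag{A.1}$$

### A.2. Lemma 2 and its proof

**Lemma 2.** *Assume R1. Let $\epsilon>0$, $s\subset s_0$, $0<\theta\le1$ and $t>0$. With probability at least $1-\sqrt{2n}\,e^{-t}$, every set $u$ of null features satisfies*
$$D(s\cup u)\ge nH_\theta(s)-t/\theta-\epsilon N-A_\epsilon\{1+\nu(s)+\nu(u)\}-\nu(u)\log P .$$

**Proof.** Draw the $n$ subjects independently from the pooled population. The groups have equal size with probability at least $(2n)^{-1/2}$, and given this event we have the case-control design up to the order of subjects. So it suffices to bound the failure probability by $e^{-t}$ under pooled sampling.

Let $G=\{i:|\eta_i|\le R\}$ and $d=1+\nu(s)+\nu(u)$. Let $\Pi_u(y_G)$ be the supremum of the likelihood of model $s\cup u$ on the subjects in $G$, so that $e^{-D(s\cup u)}\le\Pi_u(y_G)$. For $0<\delta\le1$,
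$$\sum_{y_G}\Pi_u(y_G)\le\sum_{j\le d}\binom{|G|}j\le\delta^{-d}(1+\delta)^{|G|}.\tag{A.2}$$
To see this, generate labels as $1\{f_i>\xi_i\}$, where $f$ is the linear predictor and the $\xi_i$ are independent logistic variables. Then $\Pi_u(y_G)$ is at most the probability that some coefficient vector generates $y_G$. For fixed $\xi$, Sauer's lemma bounds the number of label vectors so generated by the middle term. We do not claim (A.2) as new; compare the worst-case order $d\log(en/d)$ in Chardon, Pathak and Zhivotovskiy (2026).

Put
$$Z=e^{-1}\sum_uP^{-\nu(u)}\delta^{1+\nu(s)+\nu(u)}\Pi_u(y_G).$$
Since $\sum_uP^{-\nu(u)}\le e$, (A.2) gives $\sum_{y_G}Z\le(1+\delta)^{|G|}$. Given the features in $s$ and the null features, the $y_i$ are independent with means $p_i$. By Hölder's inequality and (2.1), the conditional expectation of $Z^\theta$ is at most
$$\prod_{i\in G}(1+\delta)^\theta\{1-\theta h_\theta(p_i)\}\le\prod_{i\in G}\{1+\theta\delta-\theta h_\theta(p_i)\}.$$
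Therefore the expectation of $Z^\theta$ is at most
$$\exp\big(\theta nE[\{\delta-h_\theta(p_s)\}1\{|\eta_s|\le R\}]\big).$$
By Lemma 1(ii), we can choose $R$ and then $\delta$, depending only on $\epsilon$, to make this at most $\exp[-\theta\{nH_\theta(s)-\epsilon N\}]$. Markov's inequality gives $\log Z\le-nH_\theta(s)+\epsilon N+t/\theta$ with probability at least $1-e^{-t}$. Bounding each term of $Z$ by $Z$ finishes the proof. $\square$

### A.3. Proof of Theorem 1

Steps 1–3 assume
$$N(s_0)/(m+\log n)\to\infty.\tag{A.3}$$
Since $N(s)\ge N(s_0)$, failure probabilities of order $\sqrt n\,e^{-cN(s)}$ then sum to $o(1)$ over all $s\subset s_0$.

*Step 1: fitted probabilities.* For $s\subset s_0$, let $\hat p$ be a limit of the fitted probabilities along a sequence of coefficients approaching the infimum $D(s)$. The gradient is Lipschitz, so it tends to zero along this sequence, and $\hat p$ satisfies the likelihood equations. Hence $\sum\ell(y_i,f_i)=\sum\ell(\hat p_i,f_i)$ for every linear predictor $f$ of model $s$. It follows that $D(s)=\sum h_0(\hat p_i)$, and that
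$$\sum_i\ell(y_i,\eta_i)-D(s)=\sum_i\mathrm{KL}(\hat p_i,p_i),$$
where KL is the divergence between Bernoulli laws.

Apply Lemma 1(iii) to $\ell$, $r^2$ and $r(1-r)$. Apply Lemma 2 with $u=\emptyset$, $\theta=\theta_\epsilon$ and $t=\epsilon\theta_\epsilon N$. Let $\epsilon\to0$ slowly. Then whp the last display is $o(N)$, uniformly in $s$. Put $\hat r_i=|y_i-\hat p_i|$ and $\hat w_i=\hat r_i(1-\hat r_i)$. As KL dominates the squared Hellinger distance, whp and uniformly in $s$,
$$\begin{gathered}D(s)=nH_0(s)+o(N),\qquad\sum(\hat r_i-r_i)^2=o(N),\\ \sum\hat r_i^2=W+o(N),\qquad\sum\hat w_i=W+o(N).\end{gathered}\tag{A.4}$$
For each $s$, this event depends only on the features in $s$. Below, "conditionally" means given those features, on that event.

*Step 2: a local bound.* Fix $\epsilon<1/10$. Let $u$ be disjoint from $s$, with $\nu(u)\le1+N/\log n$, and let its features have variance at least $1-\epsilon$ in both groups. Put $U=\sum(y_i-\hat p_i)\boldsymbol x_i(u)$. We show that, with conditional probability at least $1-e^{-c_\epsilon N}$,
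$$\|U\|\le c_\epsilon N\quad\text{implies}\quad D(s)-D(s\cup u)\le\frac{\|U\|^2}{2(1-5\epsilon)W}.\tag{A.5}$$

Let $f_i=o_i+\boldsymbol a^\tau\boldsymbol x_i(u)$, where $o$ is a linear predictor of model $s$, and let $q_i$ be the corresponding probability. The likelihood equations give
$$D(s)-\sum\ell(y_i,f_i)=\boldsymbol a^\tau U-\sum\mathrm{KL}(\hat p_i,q_i).\tag{A.6}$$
Discard the terms with $\hat w_i=0$, and put $v_i=f_i-\operatorname{logit}\hat p_i$. The logarithm of $\partial^2\ell/\partial f^2$ is 1-Lipschitz, so, as in Bach (2010),
$$\mathrm{KL}(\hat p_i,q_i)\ge\hat w_i(e^{-|v_i|}+|v_i|-1)\ge\tfrac12(1-\epsilon)\hat w_i\min(v_i^2,\epsilon^2).$$

For a unit vector $\boldsymbol e$, the variable $S_i=\boldsymbol e^\tau\boldsymbol x_i(u)$ has variance at least $1-\epsilon$ and bounded fourth central moment. So for a large $R=R_\epsilon$, the mean of $\min\{(b+S_i)^2,R^2\}$ is at least $1-2\epsilon$ for all real $b$. Indeed, if $b+S_i$ has mean at most $R^{1/4}$ in absolute value, truncation costs $O(1/R)$. Otherwise $|b+S_i|\ge2$ with probability at least one half.

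Let $\mathcal V$ be the span of the vectors $(o_i-\operatorname{logit}\hat p_i)_i$. The sets $\{(i,\boldsymbol x):b_i+\boldsymbol e^\tau\boldsymbol x>b'\}$, with $b\in\mathcal V$ and $b'$ real, have VC dimension $d\le m+\nu(u)+3=o(N)$. Consider the supremum over this class of the centered, $\hat w$-weighted sum of indicators, in absolute value. By symmetrization and the entropy bound for VC classes (van der Vaart and Wellner (1996, Corollary 2.2.8 and Theorem 2.6.4)), its mean is at most $A(d\sum\hat w_i^2)^{1/2}=o(N)$.

Now write $\min(v^2,R^2)=\int_0^R2b'1\{|v|>b'\}\,db'$ and use the bounded differences inequality. With conditional probability at least $1-e^{-c_\epsilon N}$,
$$\sum\hat w_i\min\{(b_i+S_i)^2,R^2\}\ge(1-3\epsilon)\sum\hat w_i\quad\text{for all }b\in\mathcal V,\ \|\boldsymbol e\|=1 .$$
By scaling, the supremum of (A.6) over $o$ is then at most
$$\|\boldsymbol a\|\|U\|-\tfrac12(1-5\epsilon)W\|\boldsymbol a\|^2\qquad\text{for }\|\boldsymbol a\|\le\epsilon/R.$$
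That supremum is concave in $\boldsymbol a$ and vanishes at 0. If $\|U\|\le\epsilon W/(4R)$, it is nonpositive on the sphere $\|\boldsymbol a\|=\epsilon/R$, and hence outside it. This proves (A.5).

*Step 3: null features.* We show that whp, for all $s=s_0\setminus T$ and all sets $u$ of null features,
$$D(s)-D(s\cup u)\le(1+A\epsilon)\{\nu(u)\log P+2\nu(T)\log n\}.\tag{A.7}$$
Let $\delta$ be small, depending on $\epsilon$.

First suppose $0<\nu(u)\log P\le\delta N$. There are at most $e^{1+\delta N}$ such $u$, so whp (A.5) holds for all these pairs $(s,u)$. Put
$$t_T=\nu(T)+\log\binom m{\nu(T)},\qquad t=(1+\epsilon)\nu(u)\log P+t_T .$$
Then $\sum_Te^{-t_T}\le2$ and $t_T\le2\min\{m,\nu(T)\log n\}$, so $t\le3\delta N$ for large $n$.

A null feature has moment generating function at most $e^{(1+\epsilon)b^2/2}$ for $|b|\le c_\epsilon$. Chernoff's bound, applied on an $\epsilon$-net of the unit sphere, shows that $\|U\|^2>2(1+A\epsilon)Wt$ has conditional probability at most $(3/\epsilon)^{\nu(u)}e^{-t}$. These probabilities sum to $o(1)$ over $T$ and $u\ne\emptyset$. On the complement, $\|U\|\le A\sqrt\delta N$, and (A.5) gives (A.7).

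Next suppose $\nu(u)\log P>\delta N$. Apply Lemma 2 with $\epsilon'=\epsilon\delta$, $\theta=\theta_{\epsilon'}$ and $t=\epsilon'\theta N$. Together with (A.4), it bounds the left side of (A.7) by $4\epsilon\delta N+\nu(u)(\log P+A_\epsilon)$, which suffices.

**Proof of (a).** By (2.2), $N(s_0)\ge c\Delta$. Hence $N(s_0)/\log n\to\infty$, and in particular $C(s_0)\le\log n$. Summing (2.2) over $j$ gives $m\Delta\le AN(s_0)\log n$. So (A.3) holds.

Let $s=s_0\setminus T$ with $T\ne\emptyset$, and put $\Delta(T)=nH_0(s)-nH_0(s_0)$. By independence within groups, the mutual information satisfies
$$I(Y;x_j\mid\boldsymbol x(s'))=I(Y;x_j)-I(x_j;\boldsymbol x(s')),\qquad j\notin s'.$$
This decreases as $s'$ grows (see Krause and Guestrin (2005)). The chain rule therefore gives $\Delta(T)\ge\nu(T)\Delta$. We claim that whp, for all $T$,
$$D(s)-D(s_0)\ge(1-A\epsilon)\Delta(T).\tag{A.8}$$

If $V(T)$ exceeds a large constant, Lemma 1(i) and (ii) give $\Delta(T)\ge cN(s)$, and (A.8) follows from (A.4).

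Otherwise, add $\eta_T$ to the fitted predictor of model $s$. In the notation of Lemma 1(iv),
$$D(s)-D(s_0)\ge\sum\xi_i,\qquad\xi_i=-\log\{1+\hat r_i(\rho_i-1)\}.$$
Conditionally, the $\xi_i$ are independent with means $g_{y_i}(\hat r_i)$. Also $|\xi_i|\le\min\{|\eta_T|,\hat r_i(e^{|\eta_T|}-1)\}$, so $\xi_i^2e^{|\xi_i|}$ has mean at most $A\hat r_i^2V(T)$. By Chernoff's bound,
$$\sum\xi_i\ge\sum g_{y_i}(\hat r_i)-\epsilon NV(T)$$
except with conditional probability $e^{-c_\epsilon NV(T)}\le e^{-c'_\epsilon\nu(T)\Delta}$. These probabilities sum to $o(1)$, because $m\le n$ and $\Delta/\log n\to\infty$.

Since $|g_y(r)-g_y(r')|\le AV(T)|r^2-r'^2|$, (A.4) lets us replace $\hat r_i$ by $r_i$ at a cost of $o(NV(T))$. Lemma 1(iii), applied to $g/\{AV(T)\}$, gives $\sum g_{y_i}(r_i)=\Delta(T)+o(NV(T))$ whp, uniformly in $T$. As $\Delta(T)\asymp NV(T)$, (A.8) follows.

By (A.7) and (A.8), $\{\mathrm{EBIC}(s\cup u)-\mathrm{EBIC}(s_0)\}/2$ is at least
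$$\nu(T)\{(1-A\epsilon)\Delta-\lambda-A\log n\}+\nu(u)\{\lambda-(1+A\epsilon)\log P\}.$$
For small $\epsilon$ and large $n$, both braces are positive. $\square$

**Proof of (b).** By passing to subsequences, we need only treat two cases.

First suppose $N(s_0)=O(m+\log n)$. Let $T$ hold the $\lceil m/\log n\rceil$ causal features with the smallest $|\beta_j|$, and let $s=s_0\setminus T$. Then $V(T)\le V(s_0)/\log n+M^2$. By Lemma 1(i), $N(s)\le AN(s_0)$ if $C(s_0)\le2\log n$, and $N(s)\le1$ otherwise. Either way, $D(s)$ has mean $O(\nu(T)\log n)=o(\lambda\nu(T))$. So $s$ beats $s_0$ whp.

Now suppose (A.3) holds. Let $\Delta_j=\Delta$ and $s=s_0\setminus\{j\}$. If $\beta_j$ stays away from zero, then $N\asymp\Delta\le\lambda$, and (A.4) gives $D(s)-D(s_0)=\Delta+o(\lambda)<\lambda$ whp.

If $\beta_j\to0$, apply Step 2 with $u=\{j\}$. The likelihood equation for the intercept gives
$$\sum_{y_i=1}\hat r_i=\tfrac12\sum\hat r_i=\tfrac12\sum(\hat r_i^2+\hat w_i)\sim W .$$
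Since $E_0x_j=0$ and $E_1x_j\sim\beta_j$, we get $U=\{1+o(1)\}\beta_jW+O_p(\sqrt N)=o_p(N)$. By (A.5) and (A.1),
$$D(s)-D(s_0)\le(1+A\epsilon)\{\sqrt\Delta+O_p(1)\}^2 .$$
For small $\epsilon$ this is below $\lambda$ whp. $\square$

### A.4. Proof of Theorem 2

**Proof of (a).** By Lemma 1(ii), restricting the supremum in $L_k$ to $\theta\ge\theta_\epsilon$ lowers it by at most $\epsilon N_k$. For each $k$, apply Lemma 2 at a maximizing $\theta$ in that range, with $t=B_k+\log n$. Summed over all $k\le\bar k$ and all $e^{B_k}$ sets, the failure probability is $O(n^{-1/2}\log n)$. $\square$

For the other parts, we show that a suitable rare event occurs for at least one subset. Let $X(s)$ be the $n\times k$ array of the features in $s$.

**Lemma 3.** *Assume R1 and R3, with $k\le\bar k$, $m\ge2k$ and $N_k=O(B_k)$. Let $d_0,d_1$ be functions of $\eta$ with values in $[0,1]$, such that $d_0\le e^{1+\eta}$ and $d_1\le e^{1-\eta}$. Let $Q$ be the law of $X(s)$ tilted by*
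$$\Lambda_s=\prod_{i=1}^n\frac{1-d_{y_i}(\eta_i)}{1-E_{y_i}d_{y_i}} .$$
*Let $\mathcal E$ be an event determined by $\eta_1,\dots,\eta_n$, with $Q(\mathcal E)\to1$ and $\log\Lambda_s\le(1-\epsilon)B_k$ on $\mathcal E$. Then whp $\mathcal E$ occurs for some $s\subset s_0$ of size $k$.*

**Proof.** Since $N_k=O(n^\kappa\log n)$, we have $k\asymp\log n$. Let $Z$ be the average of $\Lambda_s1\{X(s)\in\mathcal E\}$ over all such $s$. Its mean is $Q(\mathcal E)\to1$, so it suffices to show that its second moment is at most $1+o(1)$. Let $s,s'$ be independent uniform subsets of size $k$, with overlap $J$.

Since $B_k\ge k\log(m/k)\ge k\log2$, for a small $\delta=\delta_\epsilon$,
$$\Pr\{J\ge(1-\delta)k\}\le e^{-B_k}\Big(\frac e\delta\Big)^{\delta k}\Big(\frac{em}{\delta k}\Big)^{\delta k}\le e^{-(1-\epsilon/2)B_k}.$$
Each such pair has a product moment of at most $e^{(1-\epsilon)B_k}$. So these pairs contribute $o(1)$.

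For overlap $j$, the mean of $\Lambda_s\Lambda_{s'}$ is $\prod_i\{1+\zeta_{y_i}(j)\}$, where $\zeta_y(j)$ is the covariance of the two factors for one subject. For a symmetric function of independent, identically distributed variables, $\zeta_y(j)/j$ is nonnegative and nondecreasing in $j$ (Hoeffding (1948, Theorem 5.1)).

Let $j_0=\lfloor(1-\delta)k\rfloor$. Let $\phi$ be the common function $\phi_j$ of Lemma 1, with minimizer $\alpha$. We have $d_0\le e^{b(1+\eta)}$ for every $b\in[0,1]$. Taking $b=\alpha$ gives $E_0d_0\le e^{1-Ck}$. Taking $b=\alpha/2$ gives
$$\zeta_0(j_0)\le A\exp\{j_0\phi(\alpha)+2(k-j_0)\phi(\alpha/2)\}\le Ae^{-Ck-c\delta k},$$
because $2\phi(\alpha/2)<\phi(\alpha)=-C$ by strict convexity. The same bounds hold for the cases, on replacing $\phi(\cdot)$ by $\phi(1-\cdot)$.

Now $ne^{-Ck}\le A\sqrt k\,N_k$ and $N_k=O\{k\log(em/k)\}$. Hence
$$n\zeta_y(j)\le j\omega\log(em/k)\quad\text{for }j\le j_0,\qquad\omega=O(\sqrt k\,e^{-c\delta k}).$$
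The moment generating function of $J$ is at most that of a binomial $(k,k/m)$ variable (Hoeffding (1963, Theorem 4)). So the remaining pairs contribute at most
$$\Big[1+\frac km\Big\{\Big(\frac{em}k\Big)^\omega-1\Big\}\Big]^k\le e^{Ak\omega}\to1.\qquad\square$$

The proof also shows that $E_yd_y\to0$, uniformly over admissible $d_y$. Thus
$$-\sum_i\log(1-E_{y_i}d_{y_i})=\{1+o(1)\}\,nEd_Y.\tag{A.9}$$

**Proof of (c).** Here $N_k\asymp nH_1(k)\le B_k$. Take $d_0=1\{\eta\ge0\}$ and $d_1=1\{\eta<0\}$, so that $Ed_Y=H_1(k)$. Let $\mathcal E$ be the event that every $d_{y_i}(\eta_i)$ is zero. Then $Q(\mathcal E)=1$, and (A.9) gives $\log\Lambda_s\le(1-\epsilon/2)B_k$. By Lemma 3, whp some $s$ separates the groups, and then $D(s)=0$. $\square$

**Proof of (b).** Take $\epsilon<1/4$. By Lemma 1(ii) and (iii), a fixed $s$ satisfies, whp,
$$D(s)\le L_k+2\epsilon N_k+B_k/\theta_\epsilon+\log n .$$
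This suffices if $m<2k$ or $B_k\le\epsilon\theta_\epsilon N_k$. So we may assume the conditions of Lemma 3 on $k$.

For $a\ge1$, put
$$\theta=1-1/a,\qquad f_a=a\eta+\sqrt{(a-a_0)_+},\qquad d_y=1-e^{-\theta\ell(y,f_a)}.$$
The square root only serves to break ties at $\eta=0$. Since $a\eta\le f_a\le a(\eta+1)$, these $d_y$ are admissible.

By (2.1), $Ed_Y=\theta H_\theta(k)$ for $a\le a_0$. Now let $a_0\to\infty$ with $n$ fixed. Both sides tend to $H_1(k)$, uniformly in $a>a_0$: at $\eta\ne0$ the predictor diverges with the sign of $\eta$, and at $\eta=0$ the conditional mean of $d_Y$ tends to $1/2$ whatever the predictor. Choose $a_0=a_0(n)$ so that $|nEd_Y-n\theta H_\theta(k)|\le1$ for all $a$.

Let $S=\sum\ell(y_i,f_a(\eta_i))$, so that $D(s)\le S$. Let $S_a$ and $K_a$ be the means under $Q$ of $S$ and $\log\Lambda_s$. Then, using (A.9),
$$\log\Lambda_s=K_a-\theta(S-S_a),\qquad K_a+\theta S_a=\{1+o(1)\}n\theta H_\theta(k)+O(1).\tag{A.10}$$
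The function $K_a$ is continuous and $K_1=0$. Also $S_a\to0$ as $a\to\infty$, because $\ell e^{-\theta\ell}\to0$ boundedly. There are two possibilities.

Suppose $K_a<(1-2\epsilon)B_k$ for all $a$. Choose $a$ with $S_a\le1/n$. Lemma 3 applies with $\mathcal E=\{S\le1\}$, and whp $D_k\le1$.

Otherwise, choose $a$ with $K_a=(1-2\epsilon)B_k$. Since $x^2e^{-x}\le2(1-e^{-x})$, the variance of $\theta S$ under $Q$ is $O(nEd_Y)=O(B_k)$. So Lemma 3 applies with $\mathcal E=\{\theta|S-S_a|\le\epsilon B_k\}$. By (A.10), $B_k/\theta\le AN_k$, and on $\mathcal E$,
$$S\le nH_\theta(k)-B_k/\theta+4\epsilon B_k/\theta+o(N_k)\le L_k+A\epsilon N_k .$$
As $\epsilon$ is arbitrary, (b) follows. $\square$

### A.5. Proof of Theorem 3

We have $\lambda\asymp\log P\le\Gamma_n$ and $k_n\asymp\log n$. For $k\le\bar k$,
$$N_k=\Gamma_ne^{C(k_n-k)}\Big(\frac{\log n}{1+Ck}\Big)^{1/2}\ge c\,\Gamma_ne^{C(k_n-k)},\qquad B_k\le k\log\frac{em}k\le A\Gamma_n.\tag{A.11}$$

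(a) By (2.2) and (A.11), $\Delta/\lambda\to\infty$, so Theorem 1(a) applies.

(b) We first find $k=k_n+O(1)$ with $D_k\le A\lambda$ whp. Fix a large constant $A_0$.

If $\Gamma_n\le A_0\log P$, take $k=\min(m,\lceil k_n\rceil)$. Then $N_k=O(\lambda)$, and Lemma 1(iii) suffices. If $\Gamma_n>A_0\log P$, then $m\ge e^{A_0-1}\log n\ge2\bar k$, and $B_k\ge k\log(m/k)\ge c\Gamma_n$ for $k_n\le k\le\bar k$. By (A.11), some $k=k_n+O(1)$ has $nH_1(k)\le B_k/2$, and Theorem 2(c) applies. In both cases, whp,
$$D(\hat s)+\lambda\nu(\hat s)\le\lambda(k_n+A).$$
This gives the upper bound.

Let $j=\nu(\hat s\cap s_0)$ and $d=k_n-j$. Then $D(\hat s)\le\lambda(d+A)$, and $\hat s$ has at most $d+A$ null features. Use Theorem 2(a) with a small $\epsilon$, together with $L_j\ge nH_1(j)-B_j$ and (A.11). We obtain
$$c\,\Gamma_ne^{Cd}\le A\Gamma_n(|d|+1).$$
So $d$ is bounded above.

(c) Here $m/\log n\to\infty$, so (b) applies. The same estimates give $k^\circ=k_n+O(1)$. By Theorem 2(c), whp $D(\hat s)+\lambda\nu(\hat s)\le\lambda k^\circ$.

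If $j<k^\circ$, then $L_j\ge cN_j$ and $N_j\ge c\Gamma_n$. Theorem 2(a) would give $D(\hat s)\ge c\Gamma_n-O(\lambda)$, whereas $D(\hat s)=O(\lambda)$ by (b). Hence $j\ge k^\circ$, which forces $\nu(\hat s)=j=k^\circ$ and $D(\hat s)=0$.

The last assertion of the theorem follows from (a) and (b) by passing to subsequences. $\square$

### A.6. Proof of Theorem 4

Let $F$ be the pooled distribution of the feature vector. Give the cases density $2p_s$ and the controls density $2(1-p_s)$ relative to $F$. The ratio of these densities is $e^{\eta_s}$. So this is a logistic model with causal set $s$ and pooled distribution $F$.

The true model has the same form, with $s_0$ in place of $s$. The Kullback–Leibler divergence of the true data distribution from the new one is therefore
$$nH_0(s)-nH_0(s_0)\le AN_k\le A(\log n)^{-1/2}.$$
Pinsker's inequality gives the first claim.

Let $\tilde s$ be the output of the procedure. Under the true model, it follows that $\nu(\tilde s\setminus s)/\max\{\nu(\tilde s),1\}$ has mean at most $q+o(1)$, uniformly in $s$. Average over all $s\subset s_0$ of size $k$. Each feature lies outside a fraction at least $1-k/m$ of these sets. Hence $(1-k/m)\Pr(\tilde s\ne\emptyset)\le q+o(1)$. $\square$
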